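# Equitable partitioning with obstacles can force long detours

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how nearly convex the districts of a balanced partition can be when the territory contains obstacles. A district has *stretch* at most $t$ if any two of its points are joined inside it by a path at most $t$ times as long as their shortest path in the territory. For every $n\ge2$ and every large $m$, we construct a polygon with at most $m$ obstacles and $n$ facilities in which every partition into disjoint districts of equal area, one per facility, has stretch $\Omega(\log m/\log\log m)$. With $n\,t^{O(t)}$ obstacles, stretch at most $t$ can force almost all of the area onto one facility. With $n^2t^{O(t)}$ obstacles, it can rule out equal areas even if the facilities may be moved. We also prove that, in a polyomino of $N$ pixels, two disjoint sub-polyominoes of bounded stretch always extend to a partition of stretch $O(\log N)$. This extension bound is optimal up to a factor $O(\log\log N)$.

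**Keywords:** Equitable partitions; geodesic convexity; lower bounds

## 1 Introduction

When a territory is shared among several vehicles, each vehicle should receive the same workload and should be able to move efficiently within its own district. In a simple polygon these goals are compatible. There is always a balanced partition, with one facility per district, whose districts are *relatively convex*: each contains the shortest path between any two of its points [2, 3, 4].

With obstacles, such a partition need not exist [2]. Carlsson, Carlsson and Devulapalli [5] therefore construct districts that are *relatively star-convex*, meaning that each contains a shortest path from each of its points to its facility. This protects trips to and from the facility, but not trips between customers. One might hope to improve their result by finding balanced districts that are relatively convex up to a constant factor.

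We show that no constant will do, even for two facilities and uniform demand, and even if star-convexity and transportation cost are disregarded. With $m$ obstacles, an equitable partition may need stretch $\Omega(\log m/\log\log m)$, whatever the number $n\ge2$ of facilities. Relaxing the balance does not help: there are regions in which stretch below a constant times $\log(m/n)/\log\log(m/n)$ forces one district to take nearly everything (Theorem 3). The stretch also remains unbounded when the facilities are free to move (Theorem 4).

Our example is a tree of corridors, bent around a ring so that its leaves return to its root. In any partition of small stretch, some district must run all the way around the ring, and it then blocks the others. For two districts, we show that no obstruction of this kind can be much stronger in terms of the number $N$ of pixels. Any two disjoint polyominoes of bounded stretch extend to a partition of stretch $O(\log N)$, while our example needs $\Omega(\log N/\log\log N)$ (Theorem 5). We do not prove an upper bound for equitable partitions of general regions.

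### Related work

The closest earlier lower bound is the example of Bereg, Bose and Kirkpatrick [2, Figure 1], which excludes exact relative convexity. We know of no earlier lower bound on stretch that grows with the number of obstacles.

Existing positive results control other quantities. Weighted Voronoi partitions minimize transportation cost [5, 11]. Pach and Tardos [14] cut convex bodies into fat parts of prescribed area, and Abrahamsen and Rasmussen [1] cut polygons with holes into connected parts of prescribed area. Geodesically convex decompositions are known for length surfaces [7] and for grid regions with holes [12], but there the number and areas of the parts are not prescribed.

Trees have been used to build surfaces that cannot be swept out or bisected by short curves [10, 13]. Those results concern the length of a cut rather than distances inside the parts. Our proofs use the random sampling technique of Clarkson and Shor [6], the Davenport–Schinzel bound [8], and the familiar device of controlling a maximum by a sum of logarithmically high powers.

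### Notational conventions and technical assumptions

A *region* $R$ is a compact connected polygon bounded by disjoint simple closed curves. Its *obstacles* are the bounded components of its complement. We write $d(z,z')$ for the shortest-path distance in $R$ and $\|z\|$ for the $\ell_\infty$ norm. A *pixel* is a closed unit square with integer corners, and a *polyomino* is a region that is a union of pixels. All implied constants are absolute.

A *partition* of $R$ consists of pairwise disjoint measurable *districts* $R_1,\dots,R_n\subseteq R$ that cover $R$ up to zero area. No other regularity is assumed. Closed sub-regions with disjoint interiors are represented by their interiors. Disjointness prevents districts from crossing one another along curves of zero area; Remark 2 discusses districts that merely touch.

## 2 Problem formulation and applications

A set $D\subseteq R$ has *stretch at most $t$* if all $z,z'\in D$ are joined by a path in $D$ of length at most $t\,d(z,z')$. A partition has stretch at most $t$ if all of its districts do. It is *equitable* if its districts have equal areas, and it is *anchored* at facilities $p_1,\dots,p_n$ if each $p_i$ lies in the closure of $R_i$. We consider three settings.

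**Multi-depot vehicle routing.** If a vehicle must stay in its district, stretch $t$ guarantees that this restriction lengthens its optimal tour by a factor of at most $t$. We ask for the least stretch of an anchored equitable partition.

**Variable facilities.** If the facilities may be placed after the districts are drawn, as in Section 6.2 of [5], the anchoring constraint disappears.

**Completing a partial plan.** Two disjoint service areas may already be fixed. The rest of the territory must then be divided between them while keeping the stretch small.

## 3 Constructing the region

Fix $t\ge2$, $\epsilon\in(0,1)$ and an integer $\nu\ge2$. Let $k$ be the power of two with $64t\le k<128t$, and set
$$L=k\log_2k,\qquad M=64(k+1)\nu,\qquad w=2M4^{L-1}-1,$$
$$u=20w\lceil1/\epsilon\rceil,\qquad H=ku,\qquad \rho=kH/4 .$$
We start with the union of three sets:

- the *ring* $\{\rho\le\|z\|\le\rho+w\}$;
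- the *room* $\{\|z\|\le\rho/2\}$;
- the *road* $[0,2\rho]\times[0,3]$, which leads from the room through the ring.

**Coordinates.** For $z$ in the ring, let $x=\|z\|-\rho\in[0,w]$. Let $y$ be the position of the point nearest to $z$ on the square $\|z\|=\rho$, measured by counterclockwise arc length from $(\rho,0)$, modulo $8\rho$. We write $\langle I,J\rangle$ for the part of the ring where $x\in I$ and $y\in J$.

The length of a path in the ring is at least its variation in $y$. A *track* is an arc on which $x$ is constant; its length exceeds its extent in $y$ by at most $8w$. Hence a route made of two tracks and one straight segment across the ring exceeds its total extent in $y$ by at most $17w<u$.

Let the sequence $h_0,\dots,h_{L-1}$ consist of $k$ copies of $H$, then $k$ copies of $H/2$, and so on, ending with $k$ copies of $2u$. Its sum is $8\rho-2H$. Put
$$y_0=H/2+1,\qquad y_{j+1}=y_j+h_j,\qquad y_*=y_L+H=y_0+8\rho-H .$$
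These numbers are all $1$ modulo $u$, so none corresponds to a corner of the ring. Summing the terms smaller than $h_j$ gives
$$y_*-y_{j+1}\ \ge\ k(h_j-2u)+H\ \ge\ kh_j/2 . \tag{1}$$

**Walls.** Divide $[0,w]$ into $M$ equal closed intervals separated by open gaps of length 1. These intervals are the *lanes* of level 0. For $j=1,\dots,L-1$, divide each lane of level $j-1$ into four equal lanes of level $j$, its *children*, again separated by unit gaps. A lane of level $j$ has length $2\cdot4^{L-1-j}-1$.

For each gap $I$ created at level $j\ge1$, remove the *wall* $\langle I,(y_j,y_*)\rangle$. For each gap $I$ of level 0, remove the slightly longer wall $\langle I,(y_0-H/4,y_*)\rangle$.

What remains is a polyomino $R=R(t,\epsilon,\nu)$. Its obstacles are the walls and the space between the room and the ring. Each has $O(1)$ vertices, and their number is
$$M4^{L-1}=\nu\,t^{O(t)} . \tag{2}$$
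The room has area $\rho^2$. The rest of $R$ has area at most $12\rho w+6\rho\le\epsilon\rho^2/2$.

The *box* of a lane $I$ of level $j$ is $\langle I,[y_j,y_{j+1}]\rangle$. It lies in $R$ and contains a pixel. The *corridor* of $I$ is $\langle I,[y_j,y_*]\rangle$, extended backward by $H/4$ if $j=0$. Both long sides of a corridor lie on the boundary of $R$, so a path in $R$ can leave it only through one of its two ends.

## 4 Lower bounds for fixed facilities

We use the following classical fact [8].

**Theorem 1** (Davenport–Schinzel). *A nonempty sequence on $c$ symbols with no subsequence $a,b,a,b$, where $a\ne b$, consists of at most $2c-1$ maximal runs of equal symbols.*

Say that a set *crosses the ring* if it contains a point with $\|z\|<3\rho/4$ and a point with $\|z\|\ge3\rho/2$. All of our lower bounds follow from the next theorem.

**Theorem 2.** *Let $R_1,\dots,R_n$ be pairwise disjoint subsets of $R(t,\epsilon,\nu)$ such that*

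1. *every pixel of $R$ meets some $R_i$;*
2. *any two points $z,z'$ of the same $R_i$ are joined in $R_i$ by a path of length at most $t\max\{d(z,z'),u\}$;*
3. *at most $\nu$ of the sets $R_i$ meet the union of the boxes.*

*Then some $R_i$ contains a closed path that lies in $\{3\rho/4\le\|z\|<3\rho/2\}$ and winds once around the origin. No other set crosses the ring.*

*Proof.* We refer to the sets as districts. Call a box *pure* if it meets exactly one district, and *mixed* if it meets more than one. By condition 1, every box is pure or mixed. We first find many pure boxes of level 0, then follow pure boxes through all the levels, and finally close the loop.

**Step 1: at least $64\nu$ boxes of level 0 are pure.** Suppose that $X$ boxes of level 0 are mixed. In each of them, mark two points from different districts.

Any two marked points are at distance at most $3H$, by a route through the segment $y=y_0-H/4$. For each pair of marked points in the same district, fix a path between them in that district of length at most $3tH$. These paths stay strictly below the horizontal line at height $\rho/2$, because $y_1+3tH<8tH\le\rho/2$.

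The *shaft* of a lane $I$ of level 0 is the rectangle $\langle I,[y_0,\rho/2]\rangle$, which contains the box of $I$. A path in $R$ between two shafts must leave one corridor and enter another, so it has length at least $H/2$. Each fixed path therefore meets at most $6t+1\le k$ shafts.

Select each mixed box of level 0 independently with probability $p=1/(8k)$. In each selected box, select one of its two marked points uniformly at random. Order the selected points by $x$, and *link* each to the next selected point of the same district, if there is one. A link is *dirty* if its fixed path meets the shaft of a third selected box, and *clean* otherwise.

Condition on two given points being linked. Any other mixed box is then selected with probability either $p$ or $(p/2)/(1-p/2)\le p$. The link is thus dirty with probability at most $kp=1/8$, and the expected number of dirty links is at most $pX/8$. The clean links divide the selected points into $c$ chains, where
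$$\mathbf E[c]\le\nu+pX/8 .$$

Two clean links cannot have interleaved endpoints. If they did, they would belong to different districts, so their paths would be disjoint. Extend each path from both endpoints straight up to height $\rho/2$, ignoring the walls. The extensions lie in four different shafts and the links are clean, so the extended curves are still disjoint. But they lie in a half-plane and have interleaved endpoints on its boundary, which is impossible.

Now label the selected points by their chains. An alternation $a,b,a,b$ would give two interleaved clean links, so by Theorem 1 the label sequence has at most $2c$ runs. On the other hand, given the set of selected boxes, any two consecutive selected points lie in different districts with probability at least $1/2$. The expected number of runs is therefore at least $pX/2$. Hence
$$pX/2\le2\nu+pX/4,$$
which gives $X\le64k\nu$. At least $M-64k\nu=64\nu$ boxes of level 0 are pure.

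**Step 2: pure boxes persist to the last level.** We first observe:

$(*)$ *If the box of a lane meets only $R_a$, then no other district meets the boxes of two of its children.*

Suppose that $z,z'\in R_b$, with $b\ne a$, lie in the boxes of different children, of level $j$. A route through the segment $y=y_j$ gives $d(z,z')\le3h_j$. So some path in $R_b$ of length at most $3th_j$ joins them, and it must leave the corridor of the child containing $z$. It cannot use the near end, which lies in the parent's box. By (1), reaching the far end takes length at least $kh_j/2>3th_j$. This proves $(*)$.

Call a lane of level 0 *live* if its box is pure. Call a child of a live lane *live* if its box is pure and meets the same district as its parent's box. Let $a_j$ be the number of live lanes of level $j$.

Fix $1\le j\le L-1$. Call a live lane of level $j-1$ *poor* if at least three of its children are not live. We claim that at most $32\nu$ lanes are poor.

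For each poor lane, choose three such children. In each of their boxes, choose a point of a district other than the parent's. For each district $R_i$ containing chosen points, let $T_i\subseteq R_i$ be a tree, made of finitely many arcs, that contains all of them. It exists because $R_i$ is path-connected.

Consider a poor lane $I$ with district $R_a$. From the segment $\langle I,\{y_j\}\rangle$, follow the track toward each of its three chosen points, stopping at the first point of $\bigcup_{i\ne a}T_i$. The segment and these three arcs form a *fork*. It meets $\bigcup_{i\ne a}T_i$ only at its three tips, and by $(*)$ the tips lie in three different districts. Different forks are disjoint, since their ranges of $x$ are disjoint.

Retain each district independently with probability $1/2$. Keep a fork if its own district is not retained and the three districts at its tips are. This happens with probability $1/16$.

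Suppose that $r\ge1$ forks are kept. They meet the retained trees only at their tips. Contracting each retained tree, and the segment of each kept fork, gives a simple planar bipartite graph with $3r$ edges and at most $r+\nu$ vertices. Euler's formula gives $3r\le2(r+\nu)-4$, so $r\le2\nu$. Taking expectations proves the claim.

Every live lane that is not poor has at least two live children. Thus $a_j\ge2(a_{j-1}-32\nu)$. Since $a_0\ge64\nu$, we get $a_j\ge64\nu$ for all $j$.

**Step 3: closing the loop.** Take a live lane of level $L-1$ together with its ancestors. Their boxes all meet one district $R_a$. Choose $z_j\in R_a$ in the box of level $j$.

Join $z_j$ to $z_{j+1}$ by moving forward along a track to $y=y_{j+1}$, then across, and then forward again. This route has length at most $3H$. Join $z_{L-1}$ to $z_0$ in the same way, moving across at $y=y_*$. This route has length at most $3H+3u\le4H$. Together the routes wind once around the origin.

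By condition 2, we can replace each route by a path in $R_a$ of length at most $4tH\le\rho/4$. A route and its replacement both lie in the disc of radius $\rho/4$ about their starting point. That disc misses the origin, so the winding number is unchanged.

The resulting closed path lies in $\{3\rho/4\le\|z\|<3\rho/2\}$. It has winding number 1 about every point with $\|z\|<3\rho/4$, and 0 about every point with $\|z\|\ge3\rho/2$. Every other district is path-connected and disjoint from it, and so cannot cross the ring. $\square$

The following lemma will make the number of obstacles independent of the number of facilities.

**Lemma 1.** *Suppose that pairwise disjoint sets $R_1,\dots,R_n\subseteq R$ satisfy condition 2 and all cross the ring. Then at most two of them meet the union of the boxes.*

*Proof.* We use Cartesian coordinates. Each $R_i$ meets every cross-section $\{c\}\times[0,3]$ of the road with $c\in[3\rho/4,\rho)\cup(\rho+w,5\rho/4]$, because each such cross-section separates $R$.

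Choose points of $R_i$ on these cross-sections, from $c=3\rho/4$ to $c=5\rho/4$, with consecutive distances at most $u$. Join them using condition 2. The resulting path contains a simple arc $\pi_i\subseteq R_i$ that crosses the strip $\Sigma=[3\rho/4,5\rho/4]\times\mathbb R$ from side to side and stays within $tu$ of the road. These arcs are disjoint, so they are ordered from bottom to top.

Suppose that $\pi_i$ is neither the lowest nor the highest arc, and that $R_i$ meets a box. The two segments $[\rho,\rho+w]\times\{\pm2tu\}$ separate the boxes from the road, since $2tu\le H/32$. So $R_i$ contains a point $z$ on one of these segments, and $z$ lies above all the arcs or below all of them.

Let $z'$ be a point of $\pi_i$ with first coordinate $\rho-1$. It lies in the road, so $d(z,z')\le3tu$. Hence $R_i$ contains a path from $z$ to $z'$ of length at most $3t^2u<\rho/8$. This path stays in $\Sigma$, so it meets the highest or the lowest arc. That contradicts disjointness. $\square$

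We can now prove our main result.

**Theorem 3.** *Let $t\ge2$, $n\ge2$ and $\epsilon\in(0,1)$.*

*(a) There is a region with $t^{O(t)}$ obstacles and vertices, and $n$ facilities in it, such that every anchored partition of stretch at most $t$ has a district with at most an $\epsilon$ fraction of the area. In particular, if $\epsilon<1/n$, no such partition is equitable.*

*(b) There is a region with $n\,t^{O(t)}$ obstacles and vertices, and $n$ facilities in it, such that every anchored partition of stretch at most $t$ has a district with at least a $1-\epsilon$ fraction of the area.*

*Proof.* Place the facilities at distinct points of the road with $\|p_i\|\ge7\rho/4$. An anchored partition of stretch at most $t$ satisfies conditions 1 and 2, and each of its districts that meets the room crosses the ring.

For (b), take $\nu=n$. By Theorem 2, only one district meets the room.

For (a), take $\nu=2$. If every district had more than an $\epsilon$ fraction of the area, then every district would meet the room and so cross the ring. Lemma 1 would then give condition 3, and Theorem 2 would allow only one district to cross. This contradicts $n\ge2$.

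The obstacle counts follow from (2). $\square$

Given at most $m$ obstacles, part (a) allows $t=\Omega(\log m/\log\log m)$ when $m$ is large. Part (b) allows $t=\Omega(\log(m/n)/\log\log(m/n))$ when $m/n$ is large.

**Remark 1.** The detours are not infinitesimal. The proof needs only condition 2, so the offending pair of points has no connecting path in its district of length at most $tu$. This length is an $\Omega(1/t)$ fraction of the diameter of $R$.

**Remark 2.** Relatively convex districts may touch, or contain corridors of zero width, without crossing (compare [1]). Suppose that closed districts of stretch at most $t/3$ cover $R$. Suppose also that they can be pulled apart, meaning that they are sent to disjoint subsets of $R$ by 2-Lipschitz maps moving each point a distance at most $1/4$ in $R$. The images then satisfy conditions 1 and 2, so Theorem 3 holds for such districts as well.

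## 5 Variable facilities

Moving the facilities into the room would evade a single ring. It does not help when there are more rooms than districts.

**Theorem 4.** *For $t\ge2$, $n\ge2$ and $\epsilon\in(0,1)$, there is a region with $n^2t^{O(t)}$ obstacles in which every partition into $n$ districts of stretch at most $t$ has a district with at least a $2(1-\epsilon)/(n+1)$ fraction of the area.*

*Proof.* Take $n+1$ copies of $R(t,\epsilon,n)$, centered at $(0,4\rho l)$ for $l=0,\dots,n$. Join their roads by the rectangle $[2\rho-1,2\rho]\times[0,4\rho n+3]$. Each room holds at least a $(1-\epsilon)/(n+1)$ fraction of the area.

The proof of Theorem 2 applies unchanged to each copy, so each room is surrounded by a closed path in some district. Call that district the room's *owner*. Any other district meeting the room stays within $\ell_\infty$ distance $3\rho/2$ of the room's center, and so meets no other room.

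For each room, pick a district other than its owner that meets it, if there is one. Otherwise pick the owner, which then contains the room up to zero area. Some district is picked twice. It meets two rooms, so it was picked as an owner both times, and it contains both rooms up to zero area. $\square$

Since $2/(n+1)>1/n$, these partitions are not equitable when $\epsilon$ is small. In particular, merely cutting a polygon with at most $m$ holes into two parts of equal area can require stretch $\Omega(\log m/\log\log m)$.

## 6 Completing two districts

In our example, two districts can easily share the road. The difficulty lies in dividing the rest of the territory between them. We now determine the worst-case cost of that task up to a doubly logarithmic factor.

**Theorem 5.** *(a) Let $R$ be a polyomino of $N$ pixels, and let $K_1,K_2\subseteq R$ be disjoint polyominoes of stretch at most $s$. Then $R$ has a partition $\{R_1,R_2\}$ with $K_i\subseteq R_i$ and stretch $O(s\log N)$.*

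*(b) For every large $N$, there is such an instance with at most $N$ pixels and $s=1$ in which every such partition has stretch $\Omega(\log N/\log\log N)$.*

*Proof.* For (b), take $R(t,1/2,2)$, which has at most $2\rho^2=t^{O(t)}$ pixels. Let $K_1=[0,2\rho]\times[0,1]$ and $K_2=[0,2\rho]\times[2,3]$. Both cross the ring, so Theorem 2 excludes stretch at most $t$.

For (a), we minimize a potential that keeps the common boundary of the districts well connected to both $K_1$ and $K_2$. We then show that this boundary has no good local shortcuts.

**Discretization.** Divide each pixel into $4\times4$ *tiles* and each tile into $2\times2$ *cells*. Rescale so that the $N'=64N$ cells have side 1. Let $G$ be the grid graph on the lattice points interior to $R$, and let $g$ be its graph distance. It has at most $N'$ vertices.

A path of length $\ell$ in $R$ meets $O(\ell+1)$ tiles, and these tiles are connected through common sides. The same holds within $K_i$. Walking through the centers of these tiles gives two facts. First, $d\le g\le O(d)$ on the vertices of $G$. Second, any two vertices $v,v'\in K_i$ are joined by a walk of $G$ inside $K_i$ of length $O(s\,g(v,v'))$.

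A *coloring* divides the cells into two classes, each connected through common sides, such that class $i$ contains every cell touching $K_i$. Let $G_i$ be the subgraph of $G$ lying in the closed union of class $i$, and let $g_i$ be its graph distance.

The planar dual of the adjacency graph of the cells consists of $G$ and one further vertex for each boundary curve of $R$. Call the edges at these further vertices *contact edges*. Minimal cuts in a plane graph correspond to cycles in its dual [9, Section 4.6]. Hence the unit edges separating the two classes form a simple cycle $\Gamma$ in the dual. Let $V$ be the set of vertices of $G$ on $\Gamma$.

**The potential.** Put $\lambda=\lceil\log_2N'\rceil$. For a vertex $v$ of $G$, let $\delta(v)=g(v,K_1\cup K_2)$. For $v\in V$ we have $\delta(v)\ge1$, and we define
$$r(v)=g_1(v,K_1)+g_2(v,K_2),\qquad \omega(v)=\big(r(v)/\delta(v)\big)^\lambda .$$
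Let $\iota(v)\le2$ be the number of contact edges of $\Gamma$ at $v$, and set
$$\Phi=\sum_{v\in V}\omega(v)\,\big(1+N'\iota(v)\big).$$

To obtain one coloring, assign each tile to the nearer of $K_1,K_2$ in the adjacency graph of the tiles, breaking ties in favor of $K_1$. A shortest path from a tile to its own $K_i$ stays in its class. A tile touching one $K_i$ is at most two steps from it and at least four steps from the other. So this is indeed a coloring.

In this coloring, each $v\in V$ lies in a tile of each class, and both tiles are within $O(\delta(v))$ steps of their own $K_i$. Thus $r\le C\delta$ on $V$ for an absolute constant $C$, and $\Phi\le3N'^2C^\lambda$.

From now on, fix a coloring that minimizes $\Phi$. Taking $\lambda$-th roots gives
$$r(v)\le12C\,\delta(v)\qquad\text{for all }v\in V. \tag{3}$$

**Short chords.** A *chord* is a shortest path of $G$ between two distinct vertices of $V$ that has no other vertex and no edge on $\Gamma$. Let $\sigma$ be a chord from $v$ to $v'$ of length $\ell\le\delta(v)/(20\lambda)$. We claim that one arc of $\Gamma$ between $v$ and $v'$ is a path in $G$ of length at most $4\ell$.

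The chord runs through one class, say class 2, and splits it into two parts. It has no vertex in $K_2$, so the cells touching $K_2$ all lie in one part. Transfer the other part to class 1. This produces a new coloring, in which an arc $\alpha$ of $\Gamma$ has been replaced by $\sigma$.

At the vertices that remain on the cycle, neither $\iota$ nor $r$ increases. Indeed, no contact edge is added and $G_1$ only grows. Any excursion of a path of $G_2$ into the transferred part begins and ends on $\sigma$. It can be replaced by a subpath of $\sigma$, which is no longer.

Put $\xi=4\ell/\delta(v)\le1/(5\lambda)$. We have
$$r(v)\ge2\delta(v)\qquad\text{and}\qquad\Big(\frac{1+\xi}{1-\xi}\Big)^\lambda\le e^{1/2}<2 .$$
Here and below, $r(v)$ and $\omega(v)$ refer to the old coloring. Each of the $\ell-1$ new vertices has $r\le r(v)+2\ell$ and $\delta\ge\delta(v)-\ell$, and so has weight at most $2\omega(v)$. The new vertices therefore add less than $2\ell\,\omega(v)$ to $\Phi$.

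Similarly, a vertex reached from $v$ along at most $4\ell$ edges of $\Gamma\cap G$ had $r\ge r(v)-8\ell$ and $\delta\le\delta(v)+4\ell$. Its weight was thus at least $\omega(v)/2$.

Suppose that $\alpha$ is not a path in $G$ of length at most $4\ell$, and follow it from $v$. Within $4\ell$ steps, we either pass $4\ell$ inner vertices of $\alpha$ in $G$ or meet a contact edge. In the first case, removing these vertices saves at least $2\ell\,\omega(v)$. In the second, removing the contact edge saves at least $N'\omega(v)/2\ge2\ell\,\omega(v)$. Either way $\Phi$ decreases, a contradiction. This proves the claim.

**Stretch in the graph.** Cut a shortest path of $G$ between two vertices of $G_i$ at all of its vertices in $G_i$. Each piece is an edge of $G_i$ or a chord. Consider a chord from $v$ to $v'$ of length $\ell$.

If $\ell\le\delta(v)/(20\lambda)$, replace it by the arc just found, which lies in $G_i$. Otherwise $\delta(v)$ and $\delta(v')$ are $O(\lambda\ell)$. By (3), we can then walk in $G_i$ from $v$ to $K_i$, through $K_i$, and out to $v'$, with total length $O(s\lambda\ell)$. Hence $g_i\le O(s\lambda)\,g$ on the vertices of $G_i$.

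**Stretch in the region.** Since $\Gamma$ is simple, the cells of each class are consecutive around every interior lattice point. At a boundary point this can fail only at a reflex corner whose middle cell differs in class from the other two. At each such corner, recolor the quarter of the middle cell that touches the corner. That quarter is disjoint from $G$, $K_1$ and $K_2$. Afterwards, the quarter-cells of each class are consecutive around every one of their corners.

Let $R_i$ consist of the points of $R$ that lie in no closed quarter-cell of the other class. Then $\{R_1,R_2\}$ is a partition with $K_i\subseteq R_i$. Let $z,z'\in R_i$.

If $d(z,z')<1/2$, the two points lie in quarter-cells with a common corner. They are joined around that corner, inside $R_i$, by a path of length $O(d(z,z'))$.

Otherwise, each point is within $O(1)$ steps, through quarter-cells of its class, of a quarter-cell touching a vertex of $G_i$. A shortest walk in $G_i$ between these two vertices has length $O(s\lambda\,d(z,z'))$. It is bordered by a chain of side-adjacent quarter-cells of class $i$, with $O(1)$ of them per step. The path through their centers lies in $R_i$ and has the required length. $\square$

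**Remark 3.** Suppose that the two facilities lie in disjoint polyominoes of bounded stretch, each holding at least a $1/2-\epsilon$ fraction of the area. Then Theorem 5 gives an anchored partition of stretch $O(\log N)$ that is balanced to within $\epsilon$. We leave open whether every region admits an exactly equitable partition whose stretch is polylogarithmic in the number of obstacles.
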